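# Randomness of Overtrained Wide Networks in Classification Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu, Tian and Chen (2025) proved that, under the cross-entropy loss, the empirical Neural Tangent Kernel (NTK) cannot stay close to the NTK for all time, and they called for a theory to replace it. We show that no deterministic replacement can predict the labels.

Consider a ReLU network with one hidden layer of width $m$ and standard Gaussian initialization. Train it on $n\in\{6,10,14,\dots\}$ equally spaced points with alternating labels on a great circle in $\mathbb R^d$, $d\ge3$. The case $n=6$ is the synthetic dataset of Yu et al. At all times $t\ge e^{m^2}$ and at almost every point of an explicit region, the network outputs **each label with probability at least $\frac12-\frac1n-o_m(1)$**, with confidence tending to one. The region covers all of the unit sphere except a fraction exponentially small in $d$.

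The result is sharp in two senses. The constant $\frac12$ cannot be exceeded on any dataset. Moreover, on these data the rescaled logits and the rescaled empirical NTK do have deterministic limits, which we compute.

## 1 Introduction

A trained neural network depends on its random initialization. Infinite-width theories are useful largely because they remove this dependence. NTK theory replaces the empirical kernel by a deterministic kernel (Jacot et al., 2018), and mean-field theory replaces the neurons by a deterministic measure (Mei et al., 2018). Experiments also find that independent runs agree more closely as the width grows (Geiger et al., 2020).

For classification, Yu et al. (2025) showed that the first replacement fails under overtraining. At every width, the empirical NTK eventually differs from the NTK by at least $\lambda_0/(2n^2)$, where $\lambda_0$ is the least eigenvalue of the NTK Gram matrix. This bound concerns the kernel only. It is compatible with a mere rescaling of the kernel, which would change the speed of training but not the classifier. It also leaves open that some other deterministic model describes the overtrained network.

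This article determines how large the failure can be at the level of predictions. We exhibit data on which no deterministic classifier, even one depending on the width and the training time, predicts the network's labels appreciably better than a coin.

### 1.1 Related Work

Ji and Telgarsky (2020a) analyze cross-entropy training near initialization, and Telgarsky (2022) obtains margin guarantees beyond that phase. Plenk et al. (2026) recover the NTK regime for all time by adding regularization or soft labels. We keep the hard labels and unregularized loss of Yu et al.

For homogeneous networks, Lyu and Li (2020) and Ji and Telgarsky (2020b) prove margin monotonicity and directional convergence at fixed width. The closest result at infinite width is due to Chizat and Bach (2020). Under smoothness and convergence assumptions, they identify the limit as a maximum-margin predictor and show that the limits in width and time commute for the *margin*. Glasgow and Bruna (2026) bound the output fluctuations of shallow mean-field networks uniformly in time. Results of this kind do not determine the labels where the limiting function vanishes. In our example it vanishes on almost the whole sphere.

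Dependence on the initialization is known in other regimes. In kernel regression, the initial Gaussian process survives training (Lee et al., 2019). Allen-Zhu and Li (2023) prove that networks of limited width on multi-view data learn features that depend on the seed. We know of no earlier proof that overtraining makes the labels random on an open set, for a fixed dataset and arbitrarily large width.

Our proof borrows four tools:

- coupling with independent particles (Sznitman, 1991);
- the balancedness invariant (Du et al., 2018);
- the smoothed margin of Lyu and Li (2020);
- the fact that weights orthogonal to the data stay Gaussian, which Melamed et al. (2023) use to study robustness.

The concentration of neurons on finitely many directions goes back to Maennel et al. (2018).

### 1.2 Main Content and Contributions

We first follow the gradient flow from Gaussian initialization to infinite time, with no convergence assumption. This gives the exact divergence rate and limiting shape of the empirical NTK on our data (Theorem 1). We then prove the main result, that the labels are random (Theorem 2), and deduce the lower bound against all deterministic classifiers (Corollary 1).

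Sections 2 and 3 give the setting and the NTK prediction. Section 4 states the results, Section 5 sketches the proof, and Section 6 works out the case $n=6$. Section 7 discusses limitations. Complete proofs are in the appendices.

## 2 Preliminaries

### 2.1 Basic Settings and Notations

Fix an odd integer $q\ge3$ and a dimension $d\ge3$. Put
$$n=2q,\qquad \alpha=\frac{2\pi}n,\qquad \rho=\sin\frac\pi n,\qquad \gamma=\frac{\rho}{\sqrt{1+\rho^2}}.$$
The training samples are
$$x_i=(\cos i\alpha,\sin i\alpha,0,\dots,0),\qquad y_i=(-1)^i,\qquad i\in\mathbb Z_n.$$
Write $x=(x^\parallel,x^\perp)\in\mathbb R^2\times\mathbb R^{d-2}$ and $\tilde x=(x^\parallel,1)\in\mathbb R^3$. Let $R$ rotate the first two coordinates by $\alpha$. The region of interest is the open prism
$$\Pi=\{x\in\mathbb R^d:\ |x\cdot x_l|<\rho\ \text{ for all }l\}.$$
All asymptotics are for $m\to\infty$ with $n$ and $d$ fixed.

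### 2.2 Neural Network

**Fully Connected Network.** We use the fully connected network of Yu et al. with one hidden layer:
$$f(x)=\sqrt{\tfrac2m}\sum_{j=1}^m a_j\,\sigma(Z_j(x)),\qquad Z_j(x)=w_j\cdot\tilde x+v_j\cdot x^\perp.$$
Here $\sigma$ is the ReLU, and the third coordinate $b_j$ of $w_j$ is the bias. All parameters are trainable and start as independent $\mathcal N(0,1)$ variables. We call $\theta_j=(a_j,w_j)\in\mathbb R^4$ a neuron.

**Loss Function.** The loss is $\mathcal L=\sum_i\log(1+e^{-y_if(x_i)})$, with residuals $u_i=1/(1+e^{y_if(x_i)})$. For $\theta=(a,w)$ set $z_i=w\cdot\tilde x_i$ and
$$\phi_i(\theta)=y_ia\,\sigma(z_i),\qquad \partial\phi_i(\theta)=\{y_i(\sigma(z_i),\,a\varsigma_i\tilde x_i):\ \varsigma_i\in\partial\sigma(z_i)\},$$
where $\partial\sigma(0)=[0,1]$. Gradient flow leaves each $v_j$ fixed, and
$$\frac{d\theta_j}{dt}\in\sqrt{\tfrac2m}\sum_iu_i\,\partial\phi_i(\theta_j)\qquad\text{for a.e. }t.\tag{2.1}$$

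**Choice of Solution.** Solutions of (2.1) need not be unique. Theorem 1 holds for any measurable choice. For Theorem 2 and its corollary, we require the choice to respect two symmetries:

- the trajectory $(\theta_j(\cdot))_j$ is independent of $(v_j)_j$;
- its law is unchanged when $\mathsf R:(a,w)\mapsto(-a,Rw)$ is applied to every neuron.

Both hold automatically if the solution is unique. They also hold for gradient descent at every step size, and hence for every limit law of gradient descent as the step size tends to zero.

## 3 Neural Tangent Kernel

### 3.1 Empirical NTK and NTK

The empirical NTK of the network $f_t$ is
$$K_t(x,x')=\frac2m\sum_j\mathbb 1\{Z_j(x)>0,\ Z_j(x')>0\}\big[Z_j(x)Z_j(x')+a_j^2(1+x\cdot x')\big].\tag{3.1}$$
The NTK is $K_{\rm NT}=\mathbb EK_0$. If $\beta$ is the angle between $(x,1)$ and $(x',1)$, then
$$K_{\rm NT}(x,x')=\tfrac1\pi\,|(x,1)|\,|(x',1)|\,\big(\sin\beta+2(\pi-\beta)\cos\beta\big).$$
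Its Gram matrix on distinct points is positive definite (Yu et al., 2025, Appendix B).

### 3.2 Labels Predicted by the NTK

Let $f^{\rm NT}_t$ be kernel logistic regression started from the network's own initial function $f_0$. That is, $\frac d{dt}f_t^{\rm NT}=\sum_iK_{\rm NT}(\cdot,x_i)y_iu_i$, with the residuals computed from $f_t^{\rm NT}$. Its labels forget the initialization.

**Proposition 1.** *The function $k_{\rm NT}=\sum_iy_iK_{\rm NT}(\cdot,x_i)$ is nonzero almost everywhere on $\mathbb R^d$ and on $\mathbb S^{d-1}$. Wherever it is nonzero, $\mathbb P(\operatorname{sgn}f^{\rm NT}_t(x)=\operatorname{sgn}k_{\rm NT}(x))\to1$ as $t\to\infty$, uniformly in $m$.*

## 4 Main Results

### 4.1 Limits of the Rescaled Network and Empirical NTK

Let $\zeta_l(x)=x\cdot x_l-\rho$ and $e_l=(-1)^{l+(q+1)/2}$. Define
$$f^*(x)=\frac1{2\rho}\sum_{l\in\mathbb Z_n}e_l|\zeta_l(x)|,$$
$$K^*(x,x')=\frac1{\sqrt2\,\gamma}\sum_{l\in\mathbb Z_n}\mathbb 1\{\zeta_l(x)\zeta_l(x')>0\}\Big[1+x\cdot x'+\frac{\zeta_l(x)\zeta_l(x')}{1+\rho^2}\Big].$$

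**Theorem 1 (Deterministic rescaled limits).** *Suppose $\log T_m/\sqrt m\to\infty$. Let $\mathcal X,\mathcal X'\subset\mathbb R^d$ be compact, with no $\zeta_l$ vanishing on $\mathcal X'$. Then, in probability,*
$$\sup_{t\ge T_m}\sup_{x\in\mathcal X}\Big|\frac{f_t(x)}{\log t}-f^*(x)\Big|\to0,\qquad \sup_{t\ge T_m}\sup_{x,x'\in\mathcal X'}\Big|\frac{\sqrt m\,K_t(x,x')}{\log t}-K^*(x,x')\Big|\to0.$$

Thus the empirical NTK grows like $\log t/\sqrt m$, and its limiting shape has finite rank. Since $\sum_le_l=0$ and $\sum_le_lx_l=0$, the function $f^*$ vanishes identically on $\Pi$. Theorem 1 therefore says nothing about the labels there.

### 4.2 Randomness of the Predicted Labels

One might expect a deterministic lower-order term to decide the labels on $\Pi$. Our main theorem rules this out.

**Theorem 2 (Random labels).** *Let $x\in\Pi$ with $x^\perp\ne0$. For each $y\in\{-1,1\}$,*
$$\liminf_{m\to\infty}\ \inf_{t\ge e^{m^2}}\ \mathbb P\Big(y\,f_t(x)\ge(\log t)^{1/4}\Big)\ \ge\ \frac12-\frac1n.$$

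In particular, two independently initialized networks give confident, opposite answers at $x$ with probability at least $\frac12-\frac2{n^2}-o(1)$.

**Corollary 1 (Failure of every deterministic classifier).** *Let $x$ be uniform on $\mathbb S^{d-1}$ and independent of the network. For any times $t_m\ge e^{m^2}$ and any deterministic measurable maps $c_m:\mathbb S^{d-1}\to\{-1,1\}$,*
$$\liminf_{m\to\infty}\ \mathbb P\big(\operatorname{sgn}f_{t_m}(x)\ne c_m(x)\big)\ \ge\ \Big(\frac12-\frac1n\Big)\Big(1-\cos^{d-2}\frac\pi n\Big).$$
*The same bound holds with $\operatorname{sgn}f^{\rm NT}_{t_m}$ in place of $c_m$.*

For every dataset and architecture, predicting the network's more likely label gives disagreement at most $\frac12$. Corollary 1 approaches this value when $n$, and then $d$, are taken large. So the worst-case error of the best deterministic description of an overtrained wide network is exactly $\frac12$.

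## 5 Proof Sketch

After a change of clock, the neurons interact only through the normalized residuals $p_i=nu_i/\sum_ku_k$. The proof has four steps.

1. **Bounded clock intervals.** We compare each neuron with an independent reference neuron driven by $p=\mathbf 1$. The jumps of $\sigma'$ prevent a standard Grönwall argument. For alternating labels, however, few reference neurons approach a jump that could amplify errors.
2. **Infinite time.** Almost all the squared norm gathers on $2n$ directions. Margin monotonicity and a logarithmic potential keep the shares of these directions nearly equal forever. They also give $\int|p-\mathbf1|^2<\infty$.
3. **Kinks leave the prism.** Every neuron that grows substantially places its kink near a chord joining two samples of equal label. Since $q$ is odd, these chords avoid $\Pi$. Hence $f_t$ is affine on $\Pi$ up to a remainder, and the frozen weights $v_j$ ensure that the affine part dominates.
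4. **Symmetry.** The law of $f_t$ changes sign under $R$. On an orbit of $R$, an affine function matches the alternating signs at $q-1$, $q$ or $q+1$ of the $2q$ points. Averaging over the orbit gives Theorem 2.

## 6 The Six-Point Example

For $n=6$, the samples are those of Yu et al. (2025, Section 6.1), embedded in $\mathbb R^d$. Here $\rho=\frac12$ and
$$f^*(x)=\sum_{l=0}^5(-1)^l\big|x\cdot x_l-\tfrac12\big|,\qquad K_t(0,0)\sim\frac{18\sqrt{10}}5\cdot\frac{\log t}{\sqrt m}.$$
The base of $\Pi$ is the hexagon where the triangle of positive samples overlaps the triangle of negative samples. At almost every point of $\Pi$, each label has limiting probability at least $\frac13$, and two runs disagree with limiting probability at least $\frac49$. For $d\ge35$, the prism contains more than 99% of the unit sphere.

## 7 Discussion

**Conclusion.** The breakdown found by Yu et al. can reach the predictions, and there it can be as large as possible. Even the exact limiting kernel and the exact limiting rescaled logit do not determine the classifier.

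**Limitation and Future Work.** The example uses one hidden layer and symmetric data. We make no claim for generic data, deeper networks or residual networks. Our proof that the affine part is large uses $x^\perp\neq0$, so test points exactly in the plane of the data remain open. The time $e^{m^2}$ is not optimized, and the result concerns the overtraining limit rather than practical training times.

## A Further Notations

Put
$$\phi=(\phi_i)_i,\qquad G(w)=\sum_iy_i\sigma(z_i),\qquad h(\theta)=\frac{2aG(w)}{|\theta|^2}.$$
Since $\sum_iy_i\tilde x_i=0$, the function $G$ is even.

Every $g\in\partial\phi_i(\theta)$ satisfies $\langle g,\theta\rangle=2\phi_i(\theta)$ and $|g|\le\sqrt2|\theta|$. Along an absolutely continuous curve, at almost every time, $\dot\phi_i=\langle g,\dot\theta\rangle$ for *all* such $g$. This holds because $\dot z_i=0$ almost everywhere on $\{z_i=0\}$.

Let $\bar u$ be the mean residual, and set
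$$p=u/\bar u,\qquad s=\sqrt{2/m}\int_0^t\bar u,\qquad P(s)=\int_0^s(p-\mathbf1).$$
From now on a dot denotes $d/ds$. Each neuron solves
$$\dot\theta\in\sum_ip_i\,\partial\phi_i(\theta),\qquad p\ge0,\quad\sum_ip_i=n.\tag{A.1}$$
For any measurable $p$ of this form, $|\dot\theta|\le\sqrt2n|\theta|$ and $a^2-|w|^2$ is conserved. The clock $s$ is unbounded, since otherwise the parameters would stay bounded and $\bar u$ would stay bounded below. A solution of (A.1) with $p\equiv\mathbf1$ is a *reference solution*, written $\bar\theta$.

Let $\hat\theta=\theta/|\theta|$, and let $g^{\tan}$ be the component of $g$ orthogonal to $\hat\theta$. Write $\dot\theta/|\theta|=g=\sum_ip_ig_i$ with $g_i\in\partial\phi_i(\hat\theta)$, and put $g_*=\sum_ig_i$. The chain rule gives
$$\dot h=2\langle g_*^{\tan},g^{\tan}\rangle\ge|g_*^{\tan}|^2-C|p-\mathbf1|^2,\qquad \Big|\frac d{ds}\log|\theta|-h\Big|\le C|p-\mathbf1|.\tag{A.2}$$

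For the whole network define
$$F=\frac1m\sum_j\phi(\theta_j),\qquad N=\frac1m\sum_j|\theta_j|^2,\qquad \nu_s=\frac1{mN}\sum_j|\theta_j|^2\delta_{\hat\theta_j}.$$
Then $y_if(x_i)=\sqrt{2m}F_i$. Larger $F_i$ means smaller $p_i$, so Chebyshev's sum inequality gives
$$\langle p-\mathbf1,F\rangle\le0.\tag{A.3}$$
Constants $c,C>0$ never depend on $m$ or $t$.

## B Labels Predicted by the NTK

**Proof of Proposition 1.** The matrix $\Gamma=(y_iy_kK_{\rm NT}(x_i,x_k))$ is circulant and positive definite. Write $f^{\rm NT}_t=f_0+\sum_ic_iy_iK_{\rm NT}(\cdot,x_i)$, so that $dc/dt=u$. The vector of margins is $Y=Y(0)+\Gamma c$. Its projection $Y'$ onto $\mathbf1^\perp$ satisfies
$$\tfrac d{dt}\langle Y',\Gamma^{-1}Y'\rangle=2\langle Y',u\rangle\le0.$$
Hence $c=\bar c\,\mathbf1+O(|Y(0)|)$, where $\bar c$ is the mean of $c$.

The residuals are bounded below while $\bar c$ is bounded. So $\bar c\to\infty$, uniformly over bounded $Y(0)$. The values of $f_0$ are tight in $m$, which gives $f_t^{\rm NT}(x)=\bar c\,k_{\rm NT}(x)+O_{\mathbb P}(1)$.

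Finally, $k_{\rm NT}$ is continuous and $y_ik_{\rm NT}(x_i)=(\Gamma\mathbf1)_i>0$. It is real analytic off the samples, whose complement is connected both in $\mathbb R^d$ and in $\mathbb S^{d-1}$. Its zero set is therefore null in both. ∎

## C The Landscape of One Neuron

The *walls* $\{z_i=0\}$ cut $\mathbb R^3$ into open *cells*. In a cell, the active set $A=\{i:z_i>0\}$ is an arc of $\mathbb Z_n$, and $\nabla G=g_A:=\sum_{i\in A}y_i\tilde x_i$. The cells $A=\emptyset$ and $A=\mathbb Z_n$ have $g_A=0$ and are called *flat*. A wall *touches* a cell if it meets the closure of the cell at a nonzero point. Any three of the $\tilde x_i$ are linearly independent, so a nonzero $w$ lies on at most two walls.

A *peak* is a point $(e,w)/\sqrt2$, where $e=\pm1$ and $w$ is a unit vector on two walls whose labels both equal $-e$. A unit vector $\theta$ is *critical* if $g^{\tan}=0$ for some $g\in\sum_i\partial\phi_i(\theta)$.

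**Lemma 1.**

**(a)** *If wall $i$ touches cell $A$, then $\kappa_{A,i}:=y_i\operatorname{sgn}(z_i)\,\tilde x_i\cdot g_A$ lies in $[0,2]$. It is positive unless the cell is flat.*

**(b)** *On wall $i$ we have $y_iG\le0$.*

**(c)** *The critical points with $h>0$ are exactly the peaks, and each is a strict local maximum of $h$ on $\mathbb S^3$. At a peak on walls $i,k$, the pair $(\varsigma_i,\varsigma_k)$ giving $g^{\tan}=0$ is unique and lies in $(0,1)^2$. At every peak, $b\,(w\cdot\tilde x)>0$ for all $x\in\Pi$.*

**(d)** *The maximum of $h$ is $\gamma$. It is attained on $\mathbb S^3$ exactly at the $2n$ points*
$$\{\vartheta_k\}=\Big\{\tfrac1{\sqrt2}\Big(e_l,\ \pm\tfrac{(x_l^\parallel,\,-\rho)}{\sqrt{1+\rho^2}}\Big):l\in\mathbb Z_n\Big\}.$$
*The vectors $\psi_k=2\phi(\vartheta_k)$ span $\mathbb R^n$, and they satisfy $\langle\psi_k,\mathbf1\rangle=\gamma$ and $\sum_k\psi_k=2\gamma\mathbf1$.*

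**Proof.** (a) Both $A\setminus\{i\}$ and $A\cup\{i\}$ are arcs. So, up to reflection, $A\setminus\{i\}=\{i+1,\dots,i+\ell\}$ with $0\le\ell\le n-1$. We have
$$\sum_{k=1}^\ell(-1)^k(1+\cos k\alpha)=-1+(-1)^\ell c_\ell,\qquad c_\ell=\frac12+\frac{\cos((\ell+\frac12)\alpha)}{2\cos(\alpha/2)}\in[0,1],$$
and $c_\ell=1$ only for $\ell\in\{0,n-1\}$. Thus $\kappa_{A,i}=1+(-1)^\ell c_\ell$ if $i\in A$, and $\kappa_{A,i}=1-(-1)^\ell c_\ell$ otherwise. This vanishes only in the flat cells.

(b) A nonzero vector on two walls is a positive multiple of $w=(\cos\varphi,\sin\varphi,-\cos\beta)$ with $0<\beta<\pi$. Index these walls by integers $i<k$ with $i\alpha=\varphi-\beta$ and $k\alpha=\varphi+\beta$. Let $g^\circ$ be the sum $\sum_{l=i}^ky_l\tilde x_l$ with its two end terms halved. Its third coordinate is zero. The identity $\cos\xi-\cos(\xi+\alpha)=\tan\frac\alpha2\,(\sin\xi+\sin(\xi+\alpha))$ makes the following sum telescope:
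$$G(w)=g^\circ\cdot w=-\tfrac12(y_i+y_k)\tan\tfrac\alpha2\,\sin\beta.\tag{C.1}$$
So $y_iG\le0$ and $y_kG\le0$ on this ray. Within a wall, $G$ is linear between consecutive rays of this kind, which proves (b).

(c) Using $\mathsf R$, we may assume $a>0$. At a peak $y_i=y_k=-1$, and reflection symmetry gives $g^\circ=\tan\frac\alpha2\sin\beta\,(\cos\varphi,\sin\varphi,0)$. The vectors $\tilde x_i,\tilde x_k$ form a basis of $w^\perp$. Hence exactly one choice of $(\varsigma_i,\varsigma_k)$ makes $\sum_ly_l\varsigma_l\tilde x_l$ parallel to $w$, namely
$$\varsigma_i=\varsigma_k=\frac12+\frac{\tan\frac\alpha2\,\sin\beta\cos\beta}{2(1+\cos^2\beta)}\in(0,1).$$
Since $a=|w|$ at a peak, the peak is critical.

Now take any unit $w$ with $G(w)>0$. By (b), it lies on no wall of a positive sample. Since $G$ is even, the active positive samples form a nonempty proper arc among the positive samples. Let $U$ be the open cone on which the positive samples keep these signs. It contains the unit vector $w^*$ of the peak determined by the two negative samples flanking the arc.

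On $U$, the function $G$ is concave and 1-homogeneous. It has the supergradient $G(w^*)w^*$ at $w^*$, so
$$G(w)\le G(w^*)\,w^*\cdot w.\tag{C.2}$$
This peak is therefore the unique maximizer of $h$ on $\mathbb S^3\cap\{a>0,\ w\in U\}$.

Suppose $w$ is the direction of a critical point with $h>0$. Then (C.2) also holds with $w$ and $w^*$ exchanged, which forces $w=w^*$. Criticality also forces the two blocks of $\theta$ to have equal norm. So the critical point is the peak.

At a peak, $\varphi$ and $\beta$ are multiples of $\alpha$. Since $q$ is odd, $|\cos\beta|\ge\rho$. This gives the claim about $\Pi$.

(d) By (C.1), a peak has height $\tan\frac\alpha2\,\sin\beta/\sqrt{1+\cos^2\beta}$. This is largest when $|\cos\beta|=\rho$, which gives the value $\gamma$ and the listed points. The two identities follow from $h(\vartheta_k)=\gamma$ and invariance under $\mathsf R$.

For the spanning claim, it suffices to show that $k(i)=\sigma(\cos i\alpha-\rho)$ has no vanishing Fourier coefficient $\hat k(\xi)$, where $\xi=r\alpha$ and $0\le r\le q$. For $r=0,1$ the coefficient is positive, because $k$ is supported where $\cos i\alpha>0$.

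For $r\ge2$, put $\ell=(q-1)/2$. The expression $k(i+1)+k(i-1)-2k(i)\cos\alpha$ equals $-2\rho(1-\cos\alpha)$ for $|i|<\ell$. It equals $2\rho\cos\alpha$ for $|i|=\ell$, and it vanishes otherwise. Therefore
$$2(\cos\xi-\cos\alpha)\hat k(\xi)=4\rho\cos\alpha\cos\ell\xi-2\rho(1-\cos\alpha)\frac{\sin((\ell-\frac12)\xi)}{\sin(\xi/2)}.$$
Substitute $\ell\xi=r\pi/2-\xi/2$. For even $r$, the right side is $\pm4\rho\cos(\xi/2)$, which is nonzero because $r<q$. For odd $r$, it is $\pm2\rho(\cos\alpha-\cos\xi)/\sin(\xi/2)\ne0$. ∎

## D The Dynamics on a Bounded Clock Interval

Fix $S>0$. Constants in this appendix depend only on $n$ and $S$.

### D.1 Stability of One Neuron

Call $\theta$ and $\bar\theta$ *compatible* if, for every $i$, either $z_i\bar z_i>0$ or $\max(y_ia,y_i\bar a)<0$. Put $\Delta=\theta-\bar\theta$. For $g\in\partial\phi_i(\theta)$,
$$\langle g,\Delta\rangle-\phi_i(\theta)+\phi_i(\bar\theta)=y_i(\bar a-a)\big(\sigma(\bar z_i)-\sigma(z_i)\big)+y_ia\big[\sigma(\bar z_i)-\sigma(z_i)-\varsigma_i(\bar z_i-z_i)\big].$$
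The last bracket is nonnegative, and it vanishes if $z_i\bar z_i>0$. For a compatible pair, the right side is therefore at most $|\Delta|^2$. The same holds with the roles exchanged. So, while a solution of (A.1) and a reference solution are compatible,
$$\tfrac d{ds}|\Delta|^2\le2\langle\dot P,\phi(\theta)-\phi(\bar\theta)\rangle+4n|\Delta|^2.\tag{D.1}$$

For a unit initial point $\theta_0=(a_0,w_0)$, let $w_{\min}$ be the least distance from $w_0$ to a line $\mathbb Rg_A$ with $A$ not flat. Define
$$\omega(\theta_0)=\min_{i\ne k}\ \min\big\{|z_i|,\ (|z_i|+|z_k|)^2,\ (|z_i|+|a_0|)^2,\ w_{\min}^2\big\}\le1.$$
If $\omega\le r$, then $\theta_0$ is within $Cr$ of one of finitely many hyperplanes, or within $C\sqrt r$ of one of finitely many subspaces of codimension two. Hence $\mathbb P(\omega\le r)\le Cr$ for uniform $\theta_0$.

**Lemma 2.** *There is a constant $\Lambda$ with the following property. Let $s_1\le S$, and suppose that $\sup_{[0,s_1]}|P|\le\eta$ and $0<\Lambda^2\eta\le\omega(\hat\theta_0)$. Then every solution of (A.1) from $\theta_0$ is compatible on $[0,s_1]$ with every reference solution from $\theta_0$, and $|\Delta|\le C\sqrt\eta\,|\theta_0|$.*

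**Proof.** By homogeneity, take $|\theta_0|=1$. All constants below are independent of $\Lambda$, which is chosen last. We use two estimates.

- **(E1)** Up to the first incompatible time, $|\Delta|\le C_1\sqrt\eta$. Indeed, $\phi(\theta)-\phi(\bar\theta)$ is Lipschitz in $s$, so we can multiply (D.1) by $e^{-4ns}$ and integrate by parts.
- **(E2)** If $\min_k|\bar z_k|>2C_2\eta$ throughout $[0,s]$, then both solutions stay in the initial cell on $[0,s]$. Inside a cell, (A.1) is a linear equation whose matrix is linear in $p$. Integration by parts and Grönwall's inequality give $|\Delta|\le C_2\eta$, which prevents $\theta$ from reaching a wall.

If the initial cell $A$ is flat, then $\bar\theta$ is constant and (E2) applies. Assume that $A$ is not flat. Let $\tau\le\infty$ be the first time $\bar w$ reaches a wall.

*Step 1: $|\bar w|\ge w_{\min}$ at all times.* Until $\tau$ we have $\bar w\in w_0+\mathbb Rg_A$, so the bound holds. Suppose wall $k$ is reached at $\tau$. Before then, $\frac d{ds}|\bar z_k|=\kappa_{A,k}\,y_k\bar a$ with $\kappa_{A,k}>0$. Hence $y_k\bar a(\tau)\le0$, and Lemma 1(b) gives $\bar aG(\bar w)\ge0$ at $\tau$. Along a reference solution, $\bar aG(\bar w)$ is nondecreasing and $\frac d{ds}|\bar w|^2=2\bar aG(\bar w)$. So $|\bar w|$ does not decrease after $\tau$.

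*Step 2: a backward estimate.* Suppose compatibility first fails at $s_*\le s_1$, for the index $i$. Set
$$B=|\bar z_i|+\max(-y_i\bar a,0).$$
By (E1), $B(s_*)\le3C_1\sqrt\eta$.

By compactness, there is $c_0>0$ such that, whenever $w\ne0$ and $|z_i|\le c_0|w|$, wall $i$ touches every cell whose closure contains $w$. The velocity $\dot{\bar w}$ is $\bar a$ times a convex combination of the gradients in those cells. When $B\le c_0w_{\min}$, Lemma 1(a) thus gives, almost everywhere,
$$\tfrac d{ds}|\bar z_i|\ge-2\max(-y_i\bar a,0).$$
Lemma 1(b) gives $\frac d{ds}(y_i\bar a)=y_iG(\bar w)\le C|\bar z_i|$. Together these show that $\dot B\ge-CB$ whenever $B\le c_0w_{\min}$. Since $w_{\min}\ge\Lambda\sqrt\eta$, for large $\Lambda$ we can integrate backward to time zero:
$$B\le C_3\sqrt\eta<c_0w_{\min}\qquad\text{on }[0,s_*].\tag{D.2}$$

*Step 3: the contradiction.* At time zero, (D.2) and the definition of $\omega$ show that $|a_0|$ and every $|z_k|$ with $k\ne i$ are at least $(\Lambda-C_3)\sqrt\eta$. For $\Lambda>2C_3$, (D.2) then forces $y_ia_0>0$. Also, wall $i$ touches $A$, so $\kappa_{A,i}>0$.

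On $[0,\min(s_*,\tau)]$ we have
$$\bar w-w_0=\frac{y_i\,(|\bar z_i|-|z_i(0)|)}{\kappa_{A,i}}\,g_A.$$
This displacement is at most $C\sqrt\eta$. Hence $|\bar z_k|\ge\Lambda\sqrt\eta/2\ge\Lambda^2\eta/2$ for $k\ne i$.

The quantity $|\bar z_i|$ initially increases. If it returned to its initial value, then at the first return we would have $\bar w=w_0$ and $y_i\bar a\le0$. Conservation of $\bar a^2-|\bar w|^2$ would give $y_i\bar a=-|a_0|$, contradicting (D.2). So $|\bar z_i|\ge|z_i(0)|\ge\Lambda^2\eta$.

It follows that $\tau>s_*$ and that (E2) applies on $[0,s_*]$. The two solutions then lie in the same cell at $s_*$, which is a contradiction. ∎

Taking $p\equiv\mathbf1$ and $\eta\to0$ shows that the reference solution is unique when $\omega>0$. On this set of full measure, it therefore depends continuously on $\theta_0$. It also commutes with $\mathsf R$ and with $w\mapsto-w$, since both are symmetries of the reference inclusion.

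### D.2 Comparison with Independent Neurons

Let $\bar\theta_j$ be the reference solution from $\theta_j(0)$, and put $D=\frac1m\sum_j|\theta_j-\bar\theta_j|^2$.

**Lemma 3.** $\sup_{[0,S]}(|P|+D)\to0$ *in probability.*

**Proof.** Here $o(1)$ denotes convergence to zero in probability, and we work on events whose probability tends to one. Let $\bar F=\frac1m\sum_j\phi(\bar\theta_j)$. By symmetry, $\mathbb E\bar F$ is parallel to $\mathbf1$. The law of large numbers and equicontinuity, together with (A.3), give
$$\langle\dot P,F-\bar F\rangle\le o(1)\qquad\text{uniformly on }[0,S].\tag{D.3}$$
The Glivenko–Cantelli argument gives, uniformly in $r\ge0$,
$$\frac1m\sum_j|\theta_j(0)|^2\,\mathbb 1\{\omega(\hat\theta_j(0))\le r\}\le Cr+o(1).\tag{D.4}$$

*Probes.* Call a neuron an $i$-probe if it starts within $\epsilon/4$ of $(y_i\epsilon,(x_i^\parallel,\epsilon-1))$. In the cell $\{i\}$,
$$\dot z_i=2p_iy_ia,\qquad y_i\dot a=p_iz_i.$$
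So $z_i$ and $y_ia$ stay positive, and $z_i+\sqrt2y_ia$ equals its initial value times $e^{\sqrt2(s+P_i(s))}$. Fix $\epsilon=\epsilon(n,S)$ so small that an $i$-probe stays in this cell on $[0,S]$ for every $p$. It is then compatible with its reference, and $|\Delta|\ge c|P_i|$. For each $i$, a fraction at least $c$ of the neurons are $i$-probes.

*Induction over short intervals.* Suppose the lemma holds on $[0,s_0]$, which is trivial for $s_0=0$. Let $s_1=\min(s_0+\tau,S)$ with $\tau\le1$, and put $\eta=\sup_{[0,s_1]}|P|+1/m$. Let $J$ consist of the probes and the neurons with $\omega\ge\Lambda^2\eta$. Define
$$D_J=\frac1m\sum_{j\in J}|\Delta_j|^2,\qquad E=\frac1m\sum_{j\notin J}\big(\phi(\theta_j)-\phi(\bar\theta_j)\big).$$
By Lemma 2, (D.1) and (D.3), for $s\le s_1$,
$$D_J(s)\le o(1)-2\int_0^se^{4n(s-s')}\langle\dot P,E\rangle\,ds'.$$

On $[0,s_0]$ we have $|E|\le C\sqrt D=o(1)$. On $[s_0,s_1]$, (D.4) gives $|\dot E|\le C\eta+o(1)$, and hence $|E|\le C\tau\eta+o(1)$. Integrating by parts over the second interval yields
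$$\sup_{[0,s_1]}D_J\le C\tau\eta^2+o(1).$$
The probes give $\eta^2\le C\sup_{[0,s_1]}D_J+o(1)$. For a small $\tau$ depending only on $n$ and $S$, it follows that $\eta=o(1)$. By (D.4), $D\le D_J+C\eta+o(1)=o(1)$ as well. Finitely many steps reach $S$. ∎

## E The Dynamics Under Infinite Time

### E.1 Stability of the Limiting Directions

Let $\nu^*$ be the uniform measure on $\{\vartheta_k\}$. Define
$$\mu=-\log(e^{\mathcal L}-1),\qquad H=\frac{2n\mu}{\sqrt{2m}\,N},\qquad r=\frac{\dot N}{2N}=\frac{2\langle p,F\rangle}N.$$
We have $\mu\le\sqrt{2m}\min_iF_i$, and the difference is at most $\log2n$ when $\mathcal L\le1$. With (A.3), this gives
$$H\le r\le\int h\,d\nu_s\le\gamma.\tag{E.1}$$

**Lemma 4.** *For every $\delta>0$ there are $S$ and $C_S$ such that, with probability tending to one, $1\le N(S)\le C_S$ and*
$$\inf_{s\ge S}H\ge\gamma-\delta,\qquad \int_S^\infty|p-\mathbf1|^2\,ds\le\delta,\qquad \sup_{s\ge S}W_1(\nu_s,\nu^*)\le\delta,$$
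*where $W_1$ is the Wasserstein distance.*

**Proof.** *Step 1: the state at time $S$.* By (A.2), along a reference solution $h$ is nondecreasing and equals the growth rate of $\log|\bar\theta|$. Thus a neuron with $h(\bar\theta(S))\le\gamma-\epsilon$ has grown by a factor of at most $e^{(\gamma-\epsilon)S}$. A set of neurons of positive probability has grown by at least $e^{(\gamma-\epsilon/2)S}$.

As $S\to\infty$, it follows that $\mathbb E|\bar\theta(S)|^2\to\infty$. The law of the direction, weighted by squared norm, concentrates on $\{\vartheta_k\}$. The two symmetries act transitively on this set, so the limit is $\nu^*$.

Now apply Lemma 3 and the law of large numbers, noting that $2n\int\phi_i\,d\nu^*=\gamma$. For any small $\delta'>0$ we can choose $S$ so that, with probability tending to one,
$$1\le N(S)\le C_S,\qquad W_1(\nu_S,\nu^*)\le\delta',\qquad H(S)\ge\gamma-\delta'.$$
The rest of the proof is deterministic, and its constants depend only on $n$.

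*Step 2: finite dissipation.* This step is the computation of Lyu and Li (2020). Let $V=\frac1m\sum_j|\dot\theta_j|^2$. Since $1-e^{-\mathcal L}=1-\prod_i(1-u_i)\le n\bar u$,
$$\dot\mu=\frac{\sqrt{2m}\,\bar u\,V}{1-e^{-\mathcal L}}\ge\frac{\sqrt{2m}\,V}n.\tag{E.2}$$
With $g_j=\dot\theta_j/|\theta_j|$, define
$$\mathcal D=\frac VN-r^2=\sum_j\frac{|\theta_j|^2}{mN}\Big[(\langle g_j,\hat\theta_j\rangle-r)^2+|g_j^{\tan}|^2\Big].$$
While $H\ge0$, we have $\dot H\ge2(\mathcal D+r^2)-2rH\ge2\mathcal D$. Hence $H\ge\gamma-\delta'$ for all $s\ge S$, and $\int_S^\infty\mathcal D\le\delta'$.

*Step 3: a local estimate.* Take disjoint balls $U_k\subset\mathbb S^3$ of radius $\epsilon$ around the $\vartheta_k$. Take smooth cutoffs $0\le\chi_k\le1$, supported in $U_k$ and equal to 1 near $\vartheta_k$. We claim the following for all sufficiently small $\epsilon$ and $\delta_0$. If $\theta\in U_k$, $|p-\mathbf1|\le\delta_0$ and $g\in\sum_ip_i\partial\phi_i(\theta)$, then
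$$|\langle g,\theta\rangle-\langle\psi_k,p\rangle|+|\langle\nabla\chi_k,g^{\tan}\rangle|\le C|g^{\tan}|^2,\tag{E.3}$$
where $C$ depends on the cutoffs. Write $\vartheta_k=(e,w^*)/\sqrt2$. There are two cases.

- If $w$ is not parallel to $w^*$, then one of the two wall coefficients $\varsigma$ lies in $\{0,1\}$. Lemma 1(c) and continuity give $|g^{\tan}|\ge c$. The left side of (E.3) is bounded, so (E.3) holds.
- Otherwise $\theta=(e\cos\varphi,w^*\sin\varphi)$. Then $\langle g,\theta\rangle=\langle\psi_k,p\rangle\sin2\varphi$ and $\langle g,\partial_\varphi\theta\rangle=\langle\psi_k,p\rangle\cos2\varphi$, where $\langle\psi_k,p\rangle\ge\gamma/2$. Now $1-\sin2\varphi\le\cos^22\varphi$, and $\nabla\chi_k=0$ unless $|\cos2\varphi|\ge c$. This gives (E.3).

*Step 4: control of the shares.* Let $M_k=\int\chi_k\,d\nu_s$. We claim that, as long as every $M_k\ge1/(4n)$,
$$|p-\mathbf1|^2\le C\mathcal D,\qquad \dot M_k\ge2(\langle\psi_k,p\rangle-r)M_k-C\mathcal D.\tag{E.4}$$

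The $\psi_k$ span $\mathbb R^n$, and $\langle\psi_k,p-\mathbf1\rangle$ is the deviation of $\langle\psi_k,p\rangle$ from its average over $k$. Therefore
$$|p-\mathbf1|\le C\max_k|\langle\psi_k,p\rangle-r|.\tag{E.5}$$
Each $U_k$ contains a neuron with $(\langle g_j,\hat\theta_j\rangle-r)^2+|g_j^{\tan}|^2\le4n\mathcal D$. For any $p$, this neuron also satisfies $|\langle g_j,\hat\theta_j\rangle-\langle\psi_k,p\rangle|\le C\epsilon$, because $\phi$ is Lipschitz on the sphere. Fix $\delta_0$, and then fix $\epsilon$ so small that (E.5) gives $|p-\mathbf1|\le C\sqrt{\mathcal D}+\delta_0/2$.

If $|p-\mathbf1|>\delta_0$, then $\mathcal D\ge c$, and (E.4) holds because all its terms are bounded. Otherwise (E.3) applies. Together with (E.5), it gives the first inequality of (E.4). The second follows by inserting (E.3) into
$$\dot M_k=\sum_j\frac{|\theta_j|^2}{mN}\Big[2(\langle g_j,\hat\theta_j\rangle-r)\chi_k(\hat\theta_j)+\langle\nabla\chi_k(\hat\theta_j),g_j^{\tan}\rangle\Big].$$

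*Step 5: the shares cannot drift.* Since $\sum_k\langle\psi_k,p\rangle=2n\gamma$, (E.4) gives
$$\frac d{ds}\sum_k\log M_k\ge4n(\gamma-r)-C\mathcal D\ge-C\mathcal D.$$
On the set $\sum_kM_k\le1$, the function $\sum_k\log M_k$ has its unique maximum at $M_k\equiv1/(2n)$. It starts within $C\delta'$ of this maximum and loses at most $C\delta'$.

For small $\delta'$, every $M_k$ therefore stays as close to $1/(2n)$ as we wish, and (E.4) holds for all $s\ge S$. In particular $\int_S^\infty|p-\mathbf1|^2\le C\delta'$. Finally, $\int h\,d\nu_s\ge\gamma-\delta'$ by (E.1), so $\nu_s$ is concentrated near $\{\vartheta_k\}$. Taking $\delta'$ small enough proves the lemma. ∎

### E.2 Proof of Theorem 1

Work on the event of Lemma 4 with $\delta<\gamma/2$. On $[0,S]$ we have $\bar u\ge e^{-C\sqrt m}$. So the clock reaches $S$ at a time $t_S\le e^{C\sqrt m}$, and $\mu(t_S)\le C\sqrt m$.

After $t_S$ we have $N\ge1$, $\mu\asymp\sqrt mN$, $V\asymp N$ and $\bar u\asymp\mathcal L\asymp e^{-\mu}$. By (E.2), $\frac d{dt}e^\mu\asymp N$, and hence $c\le\frac d{dt}e^\mu\le C\mu$. Integrating shows that $\mu/\log t\to1$ uniformly for $t\ge T_m$. Thus
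$$N=\frac{2n\log t}{\gamma\sqrt{2m}}\,\big(1+O(\delta)+o(1)\big).\tag{E.6}$$

In particular $N\to\infty$, while $\frac1m\sum_j|v_j|^2\le d$ with probability tending to one. So the directions of the full vectors $(\theta_j,v_j)$, weighted by squared norm, have a law within $\delta+o(1)$ of $\nu^*$ placed at $v=0$.

The summands of $f_t$ and of (3.1) are 2-homogeneous and bounded on the unit sphere. They are equicontinuous near the support of $\nu^*$, for inputs in $\mathcal X$ and $\mathcal X'$ respectively. Integrating them against $\nu^*$ gives
$$\frac{f_t(x)}{\sqrt{2m}\,N}\approx\frac{\sum_le_l|\zeta_l(x)|}{4n\sqrt{1+\rho^2}},\qquad \frac{K_t(x,x')}N\approx\frac{\sqrt2\,\gamma}{2n}K^*(x,x').$$
The errors are uniform in the inputs and in $t\ge T_m$, and they vanish as $m\to\infty$ and then $\delta\to0$. Combining this with (E.6) proves the theorem. ∎

### E.3 The Network Is Almost Affine on the Prism

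Define the affine function
$$f^{\rm aff}_t(x)=\sqrt{\tfrac2m}\sum_{j:\,b_j>0}a_jZ_j(x).$$

**Lemma 5.** *Let $Q\subset\Pi$ be compact. With probability tending to one, for all $t\ge e^{m^2}$ and all $x\in Q$,*
$$|f_t(x)-f_t^{\rm aff}(x)|\le C\sqrt m\,N^{1/12}.$$

**Proof.** By Lemma 1(c), each peak lies in two concentric open balls $B'\subset B$ in $\mathbb S^3$ with these properties:

- on $B$, the value $w\cdot\tilde x$ has the sign of $b$, and $|w\cdot\tilde x|\ge c$ for all $x\in Q$;
- $\inf_{B'}h>\sup_{\partial B}h$.

Apply Lemma 4 with a small $\delta\le\gamma/5$. By (A.2), after time $S$ the value of $h$ along any neuron can fall by at most $C\delta$. For small $\delta$, a neuron whose direction visits $B'$ after time $S$ therefore stays in $B$. Call such a neuron *trapped*.

Consider a neuron that is not trapped by time $s$. Outside the balls $B'$, the condition $h\ge\gamma/30$ implies $|g_*^{\tan}|\ge c$, by Lemma 1(c) and compactness. By (A.2), $\int_S^\infty|g_*^{\tan}|^2\le C$. So the neuron has spent a total time of at most $C$ with $h\ge\gamma/30$.

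Since $C|p-\mathbf1|\le\gamma/30+C'|p-\mathbf1|^2$, the second part of (A.2) gives
$$|\theta_j(s)|^2\le Ce^{2\gamma(s-S)/15}|\theta_j(S)|^2\le CN(s)^{1/12}|\theta_j(S)|^2.$$
The last step uses $N(s)\ge e^{2(\gamma-\delta)(s-S)}$, which follows from (E.1).

Neuron $j$ contributes to $f_t(x)-f_t^{\rm aff}(x)$ only if $b_jZ_j(x)\le0$. Its contribution is then at most $C(|\theta_j|^2+|v_j|^2)/\sqrt m$ in absolute value. For a trapped neuron, $b_jZ_j(x)\le0$ requires $|\theta_j|\le C|v_j|$. Summing over all neurons bounds the difference by
$$C\sqrt m\Big(N(s)^{1/12}N(S)+\frac1m\sum_j|v_j|^2\Big)\le C\sqrt m\,N^{1/12}.\qquad∎$$

### E.4 Proofs of Theorem 2 and Corollary 1

All estimates below are uniform in $t\ge e^{m^2}$. Take $Q=\{R^kx:k\in\mathbb Z_n\}\subset\Pi$. By (E.6),
$$N\ge c(\log t)^{3/4}\ge c\,m^{3/2}.$$
Lemma 5 then gives $|f_t-f^{\rm aff}_t|\le C_4N^{5/12}$ on $Q$, with probability tending to one.

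*The affine part dominates.* Condition on the trajectory $(\theta_j(\cdot))_j$, which determines the event of Lemma 4. The $v_j$ remain independent standard Gaussians. At each point of $Q$, the value of $f^{\rm aff}_t$ is therefore Gaussian with variance
$$2N|x^\perp|^2\int a^2\,\mathbb 1\{b>0\}\,d\nu_s\ \ge\ \tfrac14N|x^\perp|^2.$$
The inequality holds for small $\delta$, because the integral equals $\frac14$ under $\nu^*$ and the integrand is continuous near the support of $\nu^*$.

The conditional probability that $|f_t^{\rm aff}|\le2C_4N^{5/12}$ at some point of $Q$ is thus at most $CN^{-1/12}=o(1)$. Hence, with probability $1-o(1)$, at every point of $Q$,
$$\operatorname{sgn}f_t=\operatorname{sgn}f^{\rm aff}_t,\qquad |f_t|\ge C_4N^{5/12}\ge(\log t)^{1/4}.\tag{E.7}$$

*Counting on the orbit.* Since $f_t^{\rm aff}$ is affine, the set $I=\{k:f_t^{\rm aff}(R^kx)>0\}$ is an arc of $\mathbb Z_n$, possibly empty or full. On the event (E.7),
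$$\#\{k:(-1)^kf_t(R^kx)>0\}=q+\#\{\text{even }k\in I\}-\#\{\text{odd }k\in I\}\in\{q-1,\ q,\ q+1\}.$$
By invariance under $\mathsf R$, each $(-1)^kf_t(R^kx)$ has the law of $f_t(x)$. Taking expectations and dividing by $n=2q$ gives
$$\Big|\mathbb P(f_t(x)>0)-\frac12\Big|\le\frac1n+o(1).$$
Together with (E.7), this proves Theorem 2.

For Corollary 1, note that $\Pi$ contains $\{|x^\parallel|<\rho\}$. For uniform $x\in\mathbb S^{d-1}$, the variable $|x^\parallel|^2$ has the law $\mathrm{Beta}(1,\frac{d-2}2)$. This set therefore has measure $1-(1-\rho^2)^{(d-2)/2}=1-\cos^{d-2}(\pi/n)$, and $x^\perp\ne0$ almost surely. Theorem 2 and Fatou's lemma give the bound for $c_m$. The bound for $f^{\rm NT}_{t_m}$ follows by taking $c_m=\operatorname{sgn}k_{\rm NT}$ and applying Proposition 1. ∎
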